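# Exact Representation of Quasi-Nonexpansive Mappings by Parallel and Incremental Subgradient Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network whose users hold convex inequality constraints, one round of a parallel method averages the users' subgradient projections, and one round of an incremental method composes them. Either operation yields a quasi-nonexpansive mapping. We prove a converse. Let a quasi-nonexpansive mapping of $\mathbb R^N$ have a bounded fixed point set and be of class $C^{1,\gamma}$ outside it. After relaxation, it is exactly an average of finitely many subgradient projections on any compact set without fixed points. It is also exactly a composition in which each user acts once. For positively homogeneous mappings with a single fixed point, both identities hold on the whole space with $9N-1$ users. For local averages representing analytic mappings, the optimal number of users is $N+1$. As an application, Iiduka's parallel and incremental subgradient methods reproduce the time-$\varepsilon$ map of any smooth flow, at every constant step size, while minimizing a linear function over a second-order cone.

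**Keywords:** fixed point, incremental subgradient method, parallel subgradient method, quasi-nonexpansive mapping, subgradient projection

**Mathematics Subject Classification:** 47H09, 65K05, 90C25

## 1 Introduction

Consider a network of $I$ users in which user $i$ holds a convex constraint $g^{(i)}\le 0$ and can evaluate its subgradient projection. Iiduka [13] proposed two subgradient methods for such networks. One averages the users' outputs, and the other passes a point around a ring. His analysis retains only two properties of a subgradient projection: quasi-firm nonexpansivity and demiclosedness.

We ask how much this abstraction discards. *Which quasi-nonexpansive mappings occur as one round of a network of subgradient projections, and how many users are needed?*

There are reasons to expect that few do. Subgradient projections go back to Polyak [16], and their cyclic and simultaneous use is studied in [8, 6]. Bauschke, Wang, Wang, and Xu [2, 3] characterized the mappings that are a single subgradient projection. They showed that, under suitable conditions, a linear one must be a relaxed orthogonal projection. They also showed that the class is closed under neither averages nor compositions. For metric projections, averaging preserves a great deal of structure: an average is rarely a projection [1], but it is always the gradient of a convex function. To our knowledge, no converse has been published that identifies general quasi-nonexpansive mappings exactly with averages or compositions of subgradient projections.

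The closest results come from mathematical economics. The Sonnenschein–Mantel–Debreu theorem [18, 14, 10] says that summing the excess demands of utility-maximizing consumers destroys almost all of their structure. The convex Darboux theorem [11] decomposes a vector field locally as $\sum_i a_i\nabla h_i$, with $a_i>0$ and $h_i$ convex. In these results the lengths of the summands can be chosen separately from their directions. A subgradient projection has no such freedom, since its displacement is $\nabla h/|\nabla h|^2$ with $h=\log g$. We therefore have to solve a nonlinear system of partial differential equations under a convexity constraint.

The main contribution is that quasi-nonexpansivity is nevertheless the only restriction, apart from smoothness and relaxation. This holds for averages (Theorems 3.1 and 3.2) and for a single pass around the ring (Theorem 4.1). For example, a sufficiently relaxed rotation of the plane equals, at every point, an average of 17 subgradient projections.

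A second contribution concerns the size of the network. Locally, $N+1$ users suffice to represent an analytic mapping as an average, and $N$ users do not (Theorem 3.3). A third concerns the two methods of [13]. Their constant-step dynamics can be made arbitrary by changing only the functions that describe a fixed feasible set (Theorem 5.1).

Several ideas are borrowed. Approximating by fast oscillations and then correcting by an implicit function theorem is Nash's strategy [15]. The way we avoid a loss of derivatives is in the spirit of Günther [12]. The directions in Theorem 3.1 are smoothed versions of Debreu's [10]. Solving first at the level of jets and then using analyticity follows Chiappori and Ekeland [9].

Section 2 collects the tools and states the problem. Sections 3 and 4 treat averages and compositions, respectively. Section 5 gives the application, and Section 6 lists open questions.

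## 2 Mathematical Preliminaries

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, $\Omega:=\mathbb R^N\setminus\{0\}$, and $0<\beta<\gamma\le1$. Smooth means $C^\infty$. For $p\in\Omega$, put
$$J(p):=\frac{p}{|p|^2},\qquad R(p):=\mathrm{Id}-\frac{2pp^\top}{|p|^2}.$$
Then $DJ(p)=|p|^{-2}R(p)$.

### 2.1 Quasi-nonexpansivity and subgradient projections

A mapping $Q\colon\mathbb R^N\to\mathbb R^N$ is *quasi-nonexpansive* if $|Q(x)-z|\le|x-z|$ for all $x$ and all $z\in\mathrm{Fix}(Q)$. Equivalently,
$$\langle x-Q(x),x-z\rangle\ge\tfrac12|x-Q(x)|^2.\tag{2.1}$$
Its fixed point set is closed and convex. Its *relaxations* are $Q_\alpha:=\alpha\mathrm{Id}+(1-\alpha)Q$, where $\alpha\in[0,1)$.

Let $g\colon\mathbb R^N\to\mathbb R$ be convex with $\mathrm{lev}_{\le0}g:=\{g\le0\}\neq\emptyset$. A *subgradient projection* $S_g$ fixes this set and maps any other point $x$ to $x-g(x)J(p)$, where $p\in\partial g(x)$. If $g=e^{h/c}$ near $x$, with $c>0$ and $h$ differentiable, then (cf. [2, Fact 2.1])
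$$S_g(x)=x-cJ(\nabla h(x)).\tag{2.2}$$

For a nonempty compact convex set $X$ and $x\notin X$, define the open convex cone
$$C(x):=\{p:\langle p,x-z\rangle>0\text{ for all }z\in X\}.$$
It contains $x-Q(x)$ if $Q$ is quasi-nonexpansive with $\mathrm{Fix}(Q)=X$. It contains $\partial g(x)$ if $g(x)>0$ and $g\le0$ on $X$.

**Proposition 2.1.** *Let $K$ be compact and disjoint from $X$. Let $G$ be convex on an open convex set containing $K$, with $G=e^{h/c}$ near $K$ and $h\in C^1$. If $\langle\nabla h(x),x-z\rangle\ge c$ on $K\times X$, then there is a convex $g\colon\mathbb R^N\to\mathbb R$ with $\mathrm{lev}_{\le0}g=X$ and $g=G$ on $K$.*

*Proof.* The tangent planes of $G$ at points of $K$ are nonpositive on $X$. Let $g$ be the maximum of these planes and $\varepsilon\,\mathrm{dist}(\cdot,X)$, where $\varepsilon>0$ is so small that the last function is at most $G$ on $K$. ∎

**Proposition 2.2.** *At almost every $x$, the mapping $u:=\mathrm{Id}-S_g$ is differentiable, and either $u$ vanishes near $x$, or $g(x)>0$ and*
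$$Du(x)=nn^\top+R(n)H.$$
*Here $n=\nabla g(x)/|\nabla g(x)|$, and $H$ is symmetric and positive semidefinite.*

*Proof.* The boundary of $\mathrm{lev}_{\le0}g$ is a null set. By Alexandrov's theorem [17, Theorem 13.51], at almost every point every selection of $\partial g$ is differentiable, with a symmetric positive semidefinite derivative $\nabla^2g$. Differentiating $gJ(\nabla g)$ gives the formula with $H=g\nabla^2g/|\nabla g|^2$. ∎

### 2.2 Self-similar functions and potentials

Fix $\Lambda>1$. A function $w$ on $\Omega$ has *degree $j$* if $w(\Lambda x)=\Lambda^jw(x)$. Let $C^{k,\beta}_j$ be the space of locally $C^{k,\beta}$ functions or vector fields of degree $j$. All norms of such functions are taken on $\{1\le|x|\le\Lambda^2\}$. Division by $|x|^j$ identifies $C_j^{k,\beta}$ with a Hölder space on the closed manifold
$$M:=\Omega/(x\sim\Lambda x)\cong\mathbb S^{N-1}\times\mathbb S^1.$$
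Hölder spaces are Banach algebras. Hence $J$ acts smoothly from the nowhere vanishing fields in $C^{1,\beta}_{-1}$ to $C^{1,\beta}_1$.

Call $h\in C^2(\Omega)$ a *potential* if:

- $h(\Lambda x)-h(x)$ is a positive constant;
- $\nabla h$ does not vanish;
- $\nabla^2h(x)$ is positive definite on $\nabla h(x)^\perp$ for every $x$.

The *normal* of $h$ is $\nabla h/|\nabla h|$. The next statement is the classical convexification by an exponential.

**Proposition 2.3.** *For each potential $h$ there are $\eta,c_0>0$ with the following property. Suppose that $\tilde h\in C^2(\Omega)$, that $\nabla\tilde h$ has degree $-1$, and that $\|\nabla\tilde h-\nabla h\|_{C^1}\le\eta$. Then $\tilde h$ is a potential, and $e^{\tilde h/c}$, extended by zero at the origin, is convex on $\mathbb R^N$ for all $c\in(0,c_0]$.*

*Proof.* By compactness and scaling, $\nabla^2h+c_0^{-1}\nabla h\nabla h^\top$ is positive definite on $\Omega$ for some $c_0>0$. This persists for $\tilde h$ if $\eta$ is small, and for all smaller $c$. The difference $\tilde h(\Lambda x)-\tilde h(x)$ is constant, and it is positive for small $\eta$. Thus $e^{\tilde h/c}$ is continuous at zero. It is convex on every line missing zero, and so it is convex. ∎

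We use the following standard theorem [4, Appendix].

**Proposition 2.4.** *A second-order elliptic operator with smooth coefficients on a vector bundle over a closed manifold is Fredholm from $C^{k+2,\beta}$ to $C^{k,\beta}$. Its range has a complement spanned by smooth sections. In particular, the Green operator of the Hodge Laplacian is bounded from $C^{0,\beta}$ to $C^{2,\beta}$.*

### 2.3 Main problem

**Problem 2.1.** *Suppose that*

- *(A1) $Q$ is quasi-nonexpansive, and $X:=\mathrm{Fix}(Q)$ is nonempty and bounded;*
- *(A2) $Q$ is locally $C^{1,\gamma}$ on $\mathbb R^N\setminus X$.*

*Given $K\subset\mathbb R^N$, find $\alpha\in(0,1)$ and convex functions $g^{(1)},\dots,g^{(I)}\colon\mathbb R^N\to\mathbb R$ with $\mathrm{lev}_{\le0}g^{(i)}=X$ such that*
$$Q_\alpha=\frac1I\sum_{i=1}^IS_{g^{(i)}}\quad\text{on }K,\tag{2.3}$$
*or such that*
$$Q_\alpha=S_{g^{(I)}}\circ\dots\circ S_{g^{(1)}}\quad\text{on }K.\tag{2.4}$$

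Both right-hand sides are always quasi-nonexpansive with fixed point set $X$ [7, Section 2.1]. The functions we construct are $C^2$ at every point outside $X$ at which they are used, so the selection of subgradients is irrelevant.

## 3 Parallel Representation

By (2.2), the task is to solve $\sum_iJ(\nabla h^{(i)})=\mathrm{Id}-Q$. The first lemma shows that three users can jointly produce approximately any step length along a given normal.

**Lemma 3.1.** *Let $\rho$ be a smooth potential. Let $a(x,t)>0$ be smooth and of degree zero in $x$, where $t$ ranges over a closed Euclidean ball. For every $\varepsilon>0$ there are potentials $h_0,h_1,h_2$, smooth in $(x,t)$, whose normals are within $\varepsilon$ of that of $\rho$, such that*
$$E(t):=\sum_{j=0}^2J(\nabla h_j)-aJ(\nabla\rho)$$
*satisfies $\|E(t)\|_{1,\beta}+\|\partial_tE(t)\|_{1,\beta}\le\varepsilon$ for all $t$.*

*Proof.* Choose $\kappa>0$ with $3\kappa<\min a$, and define a smooth $\tau(x,t)>0$ by $a=3\kappa\cosh\tau$. Set
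$$w(\tau,s):=\cosh\tau-\sinh\tau\cos s>0,\qquad H(\tau,s):=\int_0^s\frac{du}{w(\tau,u)}.$$
Then $\partial_\tau H=\sin s/w$, because both sides vanish at $s=0$ and have the same $s$-derivative. Since $H(0,s)=s$, it follows that $H(\tau,s+2\pi)=H(\tau,s)+2\pi$.

Let $L:=\rho(\Lambda x)-\rho(x)$ and $\delta:=L/(2\pi\ell)$, where $\ell$ is a large integer. Define
$$s_j:=\frac\rho\delta+\frac{2\pi j}3,\qquad h_j:=\frac\delta\kappa H(\tau,s_j).$$
Then $h_j(\Lambda x)-h_j(x)=L/\kappa$, and
$$\nabla h_j=\frac{p_j}{\kappa w(\tau,s_j)},\qquad p_j:=\nabla\rho+\delta\sin s_j\,\nabla\tau.$$
Thus the normals converge uniformly to that of $\rho$ as $\delta\to0$.

A unit vector $\xi\perp p_j$ satisfies $\langle\xi,\nabla\rho\rangle=O(\delta)$, and
$$\kappa w\langle\xi,\nabla^2h_j\xi\rangle=\langle\xi,\nabla^2\rho\,\xi\rangle+\cos s_j\langle\xi,\nabla\rho\rangle\langle\xi,\nabla\tau\rangle+\delta\sin s_j\langle\xi,\nabla^2\tau\,\xi\rangle.$$
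This is positive for small $\delta$. Hence each $h_j$ is a potential.

Taylor's formula gives
$$J(\nabla\rho+\sigma\nabla\tau)=J(\nabla\rho)+\sigma DJ(\nabla\rho)\nabla\tau+\sigma^2Z(x,t,\sigma),$$
where $Z$ is smooth for small $|\sigma|$. We have $J(\nabla h_j)=\kappa w(\tau,s_j)J(p_j)$ and
$$\sum_j\cos s_j=\sum_j\sin s_j=\sum_j\sin s_j\cos s_j=0.$$
Therefore
$$E=\kappa\delta^2\sum_jw(\tau,s_j)\sin^2s_j\,Z(x,t,\delta\sin s_j).$$
Each $x$-derivative costs at most a factor $\delta^{-1}$. A $t$-derivative costs no such factor, because $s_j$ is independent of $t$. So $E$ and $\partial_tE$ are $O(\delta)$ in $C^1$ and $O(1)$ in $C^2$. By interpolation, they are $O(\delta^{1-\beta})$ in $C^{1,\beta}$. ∎

A second group of users can remove any small error, up to a finite-dimensional remainder.

**Lemma 3.2.** *Let $\rho$ be a smooth potential, and let $n:=3N-1$. There are smooth potentials $k_1,\dots,k_n$, with normals arbitrarily close to that of $\rho$, and smooth fields $\nu_1,\dots,\nu_r$ of degree one, with the following property. On a ball about zero in $C^{1,\beta}_1$ there is a Lipschitz map*
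$$w\mapsto(\varphi(w),\sigma(w))\in(C_0^{2,\beta})^n\times\mathbb R^r,$$
*vanishing at zero, such that*
$$\sum_iJ(\nabla k_i+\nabla\varphi_i(w))+\sum_l\sigma_l(w)\nu_l=\sum_iJ(\nabla k_i)+w.\tag{3.1}$$

*Proof.* For unit vectors $\xi,\zeta$, consider the quadratic form
$$F_{\xi,\zeta}(p):=|p|^2\langle\xi,\zeta\rangle-2\langle p,\xi\rangle\langle p,\zeta\rangle.$$
Its symmetric matrix sends $\xi$ to $-\zeta$, so its zero set has dimension at most $N-1$. The set of $(q,\xi,\zeta,b_1,\dots,b_n)$ with $q,b_i\in\mathbb R^N$ and $F_{\xi,\zeta}(q+b_i)=0$ for all $i$ is therefore semialgebraic of dimension at most
$$(3N-2)+n(N-1)=nN-1.$$
Projection does not increase semialgebraic dimension [5]. We can thus choose arbitrarily small $b_1,\dots,b_n$ such that, for every $q,\xi,\zeta$, some $F_{\xi,\zeta}(q+b_i)$ is nonzero.

Multiply $\rho$ by a positive constant so that $G:=e^\rho$ has degree one, and put $k_i:=\log(G+\langle b_i,\cdot\rangle)$. These are potentials by Proposition 2.3. The gradient $\nabla k_i$ is a positive multiple of $\nabla G+b_i$.

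The linearization of the first sum in (3.1) is
$$\mathcal L\varphi=\sum_iA_i\nabla\varphi_i,\qquad A_i:=DJ(\nabla k_i).$$
Each $A_i$ is symmetric and has degree two. Substituting $\varphi_i=\operatorname{div}(A_i\psi)$ gives a second-order operator on vector fields, from $C^{3,\beta}_{-1}$ to $C^{1,\beta}_1$. Its principal symbol is $-\sum_i(A_i\xi)(A_i\xi)^\top$. This is negative definite for $\xi\ne0$, since $\langle\zeta,A_i\xi\rangle$ is a positive multiple of $F_{\xi,\zeta}(\nabla G+b_i)$.

By Proposition 2.4, there are smooth $\nu_l$ such that $(\varphi,\sigma)\mapsto\mathcal L\varphi+\sum_l\sigma_l\nu_l$ has a bounded right inverse. Compose the left-hand side of (3.1), as a function of $(\varphi,\sigma)$, with this right inverse. The inverse function theorem then gives the claim. ∎

The following lemma combines the two groups. It underlies Theorems 3.1, 3.2, 4.1, and 5.1.

**Lemma 3.3.** *Let $\rho_1,\dots,\rho_m$ be smooth potentials, and let $v\in C_1^{1,\gamma}$ satisfy*
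$$v(x)\in\operatorname{int}\operatorname{cone}\{\nabla\rho_1(x),\dots,\nabla\rho_m(x)\}\qquad(x\in\Omega).\tag{3.2}$$
*Put $I:=3m+3N-1$, and let $\vartheta>0$. There are a ball $\mathcal V$ about $v$ in $C_1^{1,\beta}$ and potentials $h^{(i)}[u]$, for $u\in\mathcal V$, such that*
$$\sum_{i=1}^IJ(\nabla h^{(i)}[u])=u.$$
*The maps $u\mapsto\nabla h^{(i)}[u]\in C^{1,\beta}_{-1}$ are Lipschitz. The normal of each $h^{(i)}[u]$ is uniformly within $\vartheta$ of the normal of some $\rho_k$.*

*Proof.* Write $J_k:=J(\nabla\rho_k(x))$. A vector $y$ lies in the open cone in (3.2) exactly when the $J_k$ span $\mathbb R^N$ and $y$ is a strictly positive combination of them. This is an open condition on $(x,y)$.

Under this condition, the function
$$\omega\mapsto\sum_ke^{\langle\omega,J_k\rangle}-\langle\omega,y\rangle$$
is coercive and has a positive definite Hessian. Its minimizer yields smooth coefficients $a_k(x,y):=e^{\langle\omega,J_k\rangle}>0$ with
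$$y=\sum_ka_k(x,y)J_k,\qquad a_k(\Lambda x,\Lambda y)=a_k(x,y).$$

Apply Lemma 3.2 to $\rho_1$, and put $\Phi:=\sum_iJ(\nabla k_i)$. Let $C$ be the Lipschitz constant and $\eta$ the radius of the ball in that lemma. Shrink $\eta$ so that $C\eta\le1$ and all $k_i+\varphi_i(w)$ are potentials with the required normals.

Choose first a small $\varepsilon>0$, and then a smooth $v^\sharp$ of degree one with $\|v^\sharp-v\|_{1,\beta}\le\varepsilon\eta/3$, so that
$$v_t:=v^\sharp-\varepsilon\Phi+\varepsilon\sum_lt_l\nu_l$$
satisfies (3.2) whenever $|t|\le1$. This is possible by compactness and because $\beta<\gamma$.

Apply Lemma 3.1 to each $\rho_k$ with coefficient $a_k(x,v_t(x))$. We obtain $3m$ potentials with the required normals whose fields $J(\nabla h)$ sum to $v_t+E(t)$, where
$$\|E(t)\|_{1,\beta}\le\frac{\varepsilon\eta}3,\qquad\operatorname{Lip}(E)\le\frac\varepsilon{2C}.$$

For $\|u-v\|_{1,\beta}\le\varepsilon\eta/3$, put
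$$w(u,t):=\frac{u-v^\sharp-E(t)}{\varepsilon}.$$
Its norm is at most $\eta$. Hence $t\mapsto\sigma(w(u,t))$ maps the unit ball into itself and has Lipschitz constant at most $1/2$. Its fixed point $t=t(u)$ depends Lipschitz continuously on $u$.

At this fixed point, add the $3N-1$ potentials $(k_i+\varphi_i(w))/\varepsilon$. By (3.1), the total field is
$$v_t+E(t)+\varepsilon\Big(\Phi+w-\sum_lt_l\nu_l\Big)=v^\sharp+E(t)+\varepsilon w=u.\qquad∎$$

### 3.1 Representation on the whole space

**Theorem 3.1.** *Suppose that (A1) and (A2) hold, that $X=\{0\}$, and that $Q(\Lambda x)=\Lambda Q(x)$ for some $\Lambda>1$ and all $x$. Then, for every $\alpha$ sufficiently close to $1$, (2.3) is solvable with $K=\mathbb R^N$ and $I=9N-1$.*

The theorem covers every linear nonexpansive mapping without nonzero fixed points. No symmetry is needed, in contrast to the case of one user [3].

*Proof.* Put $v:=\mathrm{Id}-Q$ and $\hat x:=x/|x|$. By (2.1) and compactness, there is $\mu>0$ such that $\langle v(x),\hat x\rangle\ge\mu|v(x)|>0$ on $\Omega$.

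For $\sigma>0$, let
$$\psi(s):=\tfrac12\big(\sqrt{s^2+\sigma^2}-s\big).$$
Then $0<\psi(s)\le|s|+\sigma$, $\psi'<0$, and $s+\psi(s)>0$. Let $\Psi$ be a primitive of $1/(s+\psi(s))$. For each of the $2N$ signed coordinate vectors $e$, define
$$\rho_e(x):=\log|x|+\Psi(s),\qquad s:=\langle e,\hat x\rangle.$$
Its gradient is a positive multiple of the nonzero vector $n_e:=e+\psi(s)\hat x$. If $0\ne\xi\perp n_e$ and $b:=\langle\xi,\hat x\rangle$, then $\langle e,\xi\rangle=-\psi b$, and
$$|x|\langle\xi,Dn_e\,\xi\rangle=\psi\,(|\xi|^2-b^2)-\psi'\,(s+\psi)\,b^2>0.$$
Thus $\rho_e$ is a potential.

To check (3.2), let $y$ be a unit vector with $\langle y,n_e\rangle\ge0$ for all $e$, and put $r:=\langle y,\hat x\rangle$. Adding the inequalities for $e$ and $-e$ gives $r\ge0$. Taken separately, they give $|y_k|\le r(|\hat x_k|+\sigma)$ for every $k$. Hence
$$1\le r(1+\sigma\sqrt N).$$
For small $\sigma$, this forces $|y-\hat x|<\mu$, and so $\langle y,v(x)\rangle>0$. The separation theorem now gives (3.2).

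Lemma 3.3 supplies $6N+3N-1$ potentials $h^{(i)}:=h^{(i)}[v]$. Put $c:=I(1-\alpha)$ and $g^{(i)}:=e^{h^{(i)}/c}$, with $g^{(i)}(0):=0$. For $\alpha$ close to $1$, these functions are convex by Proposition 2.3. By (2.2), their subgradient projections average to $\mathrm{Id}-(c/I)v=Q_\alpha$. ∎

### 3.2 Representation on compact sets

**Theorem 3.2.** *Suppose that (A1) and (A2) hold, and let $K\subset\mathbb R^N\setminus X$ be compact. Then there is $I$ such that (2.3) is solvable for every $\alpha$ sufficiently close to $1$.*

The set $K$ may surround $X$. For instance, it may be $\{x:\varepsilon\le\mathrm{dist}(x,X)\le1/\varepsilon\}$.

*Proof.* Translate so that $0\in X$. Put $v:=\mathrm{Id}-Q$, and let $K'$ be a compact neighborhood of $K$ disjoint from $X$.

*Step 1: directions.* Call $(\langle n,\cdot\rangle-b)_+^3$ a *cut* if $b>\max_{z\in X}\langle n,z\rangle$. In particular, $b>0$. Some finite sum $F_0$ of cuts is positive on $K'$.

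Given $x_0\in K'$, choose a basis $n_1,\dots,n_N$ in $C(x_0)$ whose cone contains $v(x_0)$ in its interior. For each $n_j$, take a cut that is positive at $x_0$, and add a small positive multiple of $F_0$. Finitely many such choices give convex functions $F_1,\dots,F_m$, positive on $K'$ and zero on $X$, such that
$$\nabla F_k(x)\in C(x),\qquad v(x)\in\operatorname{int}\operatorname{cone}\{\nabla F_k(x)\}_k\qquad(x\in K').\tag{3.3}$$
These conditions survive small $C^1$ perturbations on $K'$.

*Step 2: potentials.* Define
$$G_k(x):=\varepsilon|x|^4+\sum_{j\in\mathbb Z}\Lambda^{-4j}F_k(\Lambda^jx).$$
On a bounded set, the terms with $j\ge1$ are $O(\Lambda^{-j})$ in $C^2$, and those with sufficiently negative $j$ vanish. So $G_k$ is $C^2$, has degree four, and has a positive definite Hessian on $\Omega$. Hence $\log G_k$ is a potential.

Moreover, $G_k\to F_k$ in $C^1$ on $K'$ as $\Lambda\to\infty$ and $\varepsilon\to0$. Fix $\Lambda$ and $\varepsilon$ so that (3.3) persists and the sets $\Lambda^jK'$ are pairwise disjoint. Smoothing $\log G_k-4\log|x|$ on $M$ gives smooth potentials $\rho_k$ satisfying (3.3).

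Add the $N$ potentials $\log(e^{\rho_1/4}+\varepsilon'x_l)$, $1\le l\le N$, with $\varepsilon'>0$ small. Then (3.3) still holds, and the gradients of the enlarged family span $\mathbb R^N$ at every point of $\Omega$.

*Step 3: conclusion.* The field $v_0:=\sum_kJ(\nabla\rho_k)$ of the enlarged family satisfies (3.2). Let $0\le\chi\le1$ be smooth, supported in $\operatorname{int}K'$, and equal to one on $K$. Add to $v_0$ the degree-one periodization of $\chi(v-v_0)$. The resulting field satisfies (3.2) by convexity, and it equals $v$ on $K$.

Apply Lemma 3.3 to this field, with $\vartheta$ so small that all $\nabla h^{(i)}(x)$ lie in $C(x)$ for $x\in K'$. For small $c=I(1-\alpha)$, Propositions 2.3 and 2.1 give convex functions $g^{(i)}$ with sublevel set $X$ that equal $e^{h^{(i)}/c}$ on $K'$. Now (2.2) gives (2.3). ∎

### 3.3 Analysis of the number of users

The negative statements in this subsection hold for arbitrary convex combinations of subgradient projections with $X\subset\mathrm{lev}_{\le0}g^{(i)}$.

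We build examples as follows. Let $X$ be the closed unit ball. Near finitely many points $x_k\notin X$, prescribe smooth fields whose values at $x_k$ lie in $C(x_k)$. A small positive multiple of each field satisfies the inequality imposed on $\mathrm{Id}-Q$ by (2.1) near $x_k$. That inequality is convex in the field. Gluing to $\mathrm{Id}-P_X$ by cutoffs, where $P_X$ is the metric projection, therefore gives a mapping $Q$ satisfying (A1) and (A2).

**Theorem 3.3.**

1. *Suppose that (A1) holds and that $Q$ is real analytic near $x_0\notin X$. Then there is a neighborhood $K$ of $x_0$ on which (2.3) is solvable with $I=N+1$ for all $\alpha$ close to $1$.*
2. *There are such $Q$ and $x_0$ for which $I\le N$ is impossible, for every $\alpha$ and every neighborhood of $x_0$.*
3. *There are linear mappings covered by Theorem 3.1 that require $I\ge\lfloor N/2\rfloor$.*

Thus the local count is exact, and the count in Theorem 3.1 has the optimal order.

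*Proof.* (1) Put $v:=\mathrm{Id}-Q$ and $e:=v(x_0)/|v(x_0)|$. Let $t_1,\dots,t_N$ be the vertices of a small regular simplex centered at zero in $e^\perp$. Set $n_0:=e$ and $n_i:=e+t_i$. We may assume that $n_i\in C(x_0)$ and $|n_i|^2<2$. Define
$$p_i:=J\Big(\frac{|v(x_0)|}{N+1}n_i\Big),\qquad A_i:=DJ(p_i).$$
Then $\sum_{i=0}^NJ(p_i)=v(x_0)$, and $A_i$ is a positive multiple of $R_i:=R(n_i)$.

We claim that every $N\times N$ matrix has the form $\sum_iA_iH_i$, with $H_i$ symmetric and positive definite on $n_i^\perp$. These sums form a convex cone. If the cone is not the whole space, some $B\ne0$ satisfies $\operatorname{tr}(BR_iH)\ge0$ for every $i$ and every symmetric $H$ that is positive semidefinite on $n_i^\perp$.

Taking $H=n_iy^\top+yn_i^\top$, with $y$ arbitrary, gives $Bn_i=R_iB^\top n_i$. Pairing with $n_i$ gives $\langle n_i,Bn_i\rangle=0$, and then $Bn_i=B^\top n_i$. So $B$ is symmetric. Taking $i=0$ and $H=yy^\top$ with $y\perp e$ shows that $B$ is positive semidefinite on $e^\perp$. Now
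$$0=\sum_{i=1}^N\langle n_i,Bn_i\rangle=\sum_{i=1}^N\langle t_i,Bt_i\rangle.$$
Thus the form $B$ vanishes on $e^\perp$. The equations $\langle n_i,Bn_i\rangle=0$ then give $B=0$, a contradiction. This proves the claim.

Choose such $H_i$ with $\sum_iA_iH_i=Dv(x_0)$. Let $q_i$ be a quadratic polynomial with gradient $p_i$ and Hessian $H_i$ at $x_0$. Put $h_0:=q_0$, and consider the Cauchy problem
$$\sum_{i=0}^NJ(\nabla h_i)=v,\qquad h_i=q_i\ \text{ on }x_0+e^\perp\quad(1\le i\le N).$$
The vectors
$$R_ie=\big(1-2|n_i|^{-2}\big)e-2|n_i|^{-2}t_i\qquad(1\le i\le N)$$
are linearly independent. Hence the system can be solved analytically for the derivatives $\partial_eh_i$ near the chosen values. The Cauchy–Kovalevskaya theorem gives an analytic solution with $\nabla h_i(x_0)=p_i$.

The symmetric matrices $\Delta_i:=\nabla^2h_i(x_0)-H_i$ vanish as forms on $e^\perp$ and satisfy $\sum_{i\ge1}A_i\Delta_i=0$. Apply this identity first to vectors of $e^\perp$ and then to $e$. Independence of the $A_ie$ gives $\Delta_i=0$.

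Consequently, on a small ball about $x_0$, we have $\nabla h_i(x)\in C(x)$, and $e^{h_i/c}$ is convex for all small $c$. Proposition 2.1 and (2.2) prove (1).

(2) Let $X$ be the unit ball, $|e|=1$, and $x_0:=(1+\varepsilon)e$. Take $\varepsilon$ so small that, for $x$ near $x_0$, every vector of $C(x)$ is a positive multiple of some $e+t$ with $t\perp e$ and $|t|\le1/(2\sqrt N)$. Choose $Q$ so that $x-Q(x)$ is a positive constant multiple of $x_0+e-x$ near $x_0$. There, $u:=\mathrm{Id}-Q_\alpha$ has $Du=-\kappa\,\mathrm{Id}$ with $\kappa>0$.

Suppose that at most $N$ users represent $Q_\alpha$. Take a point at which Proposition 2.2 applies to all of them, and consider the users with $g^{(i)}>0$ there. If a vector $b\neq0$ is orthogonal to their gradients, then $\langle b,Du\,b\rangle\ge0$, a contradiction.

Otherwise, their gradients are positive multiples of a basis $n_i=e+t_i$. For $y=\sum_i\mu_in_i$, define the quadratic form
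$$B(y):=\sum_i\mu_i^2-\Big(\sum_i\mu_i\Big)^2.$$
Then $B(n_i)=0$. The component $y'=\sum_i\mu_it_i$ of $y$ in $e^\perp$ satisfies $|y'|\le|\mu|/2$, so
$$B(y)\ge4|y'|^2-\langle y,e\rangle^2.$$
Hence $\operatorname{tr}B>0$, and $B\ge0$ on each $n_i^\perp$.

If $y=y_\perp+sn_i$ with $y_\perp\perp n_i$, then $\langle y,BR(n_i)y\rangle=B(y_\perp)\ge0$. Proposition 2.2 therefore gives $\operatorname{tr}(B\,Du)\ge0$. This contradicts $Du=-\kappa\,\mathrm{Id}$.

(3) We use the restriction to a common tangent space that is familiar from demand theory (cf. [11]). Let $Q$ be a direct sum of $\lfloor N/2\rfloor$ quarter turns, extended by zero if $N$ is odd. By Proposition 2.2, a representation with $I$ users makes the form $\langle y,Qy'\rangle$ symmetric on a subspace of codimension at most $I$. The skew part of this form has rank $2\lfloor N/2\rfloor$. Such a subspace therefore has codimension at least $\lfloor N/2\rfloor$. ∎

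Proposition 2.2 shows that (A2) cannot be weakened to continuity, because a representable mapping is differentiable almost everywhere. The next result shows that both $\alpha$ and $I$ in Theorem 3.2 must depend on the data.

**Proposition 3.1.** *Let $X$ be the closed unit ball.*

1. *For every $\alpha\in[0,1)$, there are $Q$ and $K$ as in Theorem 3.2 for which no $I$ works.*
2. *If $N\ge3$, then for every $I$ there are $Q$ and $K$ as in Theorem 3.2 for which no $\alpha$ works.*

*Proof.* (1) Let $u$ be a convex combination of fields $u_i:=\mathrm{Id}-S_{g^{(i)}}$. Suppose that $|x|=2$ and $|u(x)|=8t\in(0,1]$, and put $y:=(1-t)x$.

Consider a user with $r:=|u_i(x)|\ge4t$, and write $g:=g^{(i)}$. The subgradient inequality gives
$$g(y)\ge g(x)(1-2t/r)\ge g(x)/2.$$
By convexity, $g\le g(x)$ on the ball $y+tX$. Every subgradient at $y$ therefore has norm at most $(g(x)-g(y))/t\le2g(x)/r$. Hence $|u_i(y)|\ge r/4$.

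The weighted sum of the lengths $r$ over these users is at least $4t$. Every user satisfies $\langle u_i(y),y\rangle\ge|u_i(y)|$. Thus $2|u(y)|\ge t$, that is,
$$|u(y)|\ge|u(x)|/16.$$
Now take $t:=(1-\alpha)/8$ and $Q:=\mathrm{Id}-w(|\cdot|)(\mathrm{Id}-P_X)$, where $0<w\le1$ is smooth, $w(2)=1$, and $w(2-2t)<1/16$. Then $\mathrm{Id}-Q_\alpha$ violates this inequality on $K=\{x,y\}$.

(2) Choose $I+1$ distinct unit vectors $\omega_k\in\mathbb R^{N-1}$. Put
$$x_k:=\big(\omega_k,1+\sqrt2(1+\varepsilon)\big),\qquad n_k:=(-\omega_k,1)/\sqrt2.$$
Then $\langle n_k,x_k\rangle=1+\varepsilon$, so $n_k\in C(x_k)$. For $j\neq k$, the number $\langle n_k,x_j-x_k\rangle$ is positive and independent of $\varepsilon$. Let $K:=\{x_k\}_k$, and choose $Q$ so that $x_k-Q(x_k)$ is a positive multiple of $n_k$.

A representation writes $n_k=\sum_ia_im_i$, where $a_i\ge0$ and $m_i\in C(x_k)$ are normalized subgradients. In particular, $\sum_ia_i\ge1$ and $\langle m_i,x_k\rangle>1$. Hence
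$$\varepsilon=\sum_ia_i\langle m_i,x_k-n_k\rangle\ge\tfrac12\sum_ia_i|m_i-n_k|^2.$$
So at each $x_k$, some user has $|m_i-n_k|^2\le2\varepsilon$. One user must do so at two points $x_j$ and $x_k$. For small $\varepsilon$, that user's subgradient inequalities give $g(x_j)>g(x_k)>g(x_j)$, which is impossible. ∎

## 4 Incremental Representation

In a composition, each user acts at a point already moved by its predecessors. A direct use of the implicit function theorem then loses a derivative. The following lemma recovers it.

**Lemma 4.1.** *There is a bounded bilinear map $\Pi\colon C^{1,\beta}_1\times C^{1,\beta}_{-1}\to C^{1,\beta}_{-1}$ on vector fields such that $(DU)^\top P-\Pi(U,P)$ is the gradient of a $C^1$ function of degree zero.*

*Proof.* Vector fields of degree $-1$ correspond to one-forms on $M$. The form $\omega=\sum_aP_a\,dU_a$ is $C^{0,\beta}$. So is its distributional exterior derivative $d\omega=\sum_adP_a\wedge dU_a$.

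Fix a Riemannian metric on $M$, with Green operator $\mathcal G$ and harmonic projection $\mathcal H$. The Hodge decomposition reads
$$\omega=d(d^*\mathcal G\omega)+d^*\mathcal G(d\omega)+\mathcal H\omega.$$
Let $\Pi(U,P)$ correspond to the last two terms. The bound follows from Proposition 2.4. ∎

**Lemma 4.2.** *In the setting of Lemma 3.3, let $u$ be close to $v$ in $C^{1,\beta}_1$, and let $c>0$ be small. Then there are potentials $\tilde h^{(i)}$ such that the mappings $T_i:=\mathrm{Id}-cJ(\nabla\tilde h^{(i)})$ satisfy*
$$T_I\circ\dots\circ T_1=\mathrm{Id}-cu.$$
*Moreover, $\nabla\tilde h^{(i)}\to\nabla h^{(i)}[v]$ in $C^1$ as $(u,c)\to(v,0)$.*

*Proof.* For $u'$ in a small ball about $v$, put $U_0:=0$ and define successively
$$P_i=\nabla h^{(i)}[u']+c\,\Pi(U_{i-1},P_i),\qquad U_i:=U_{i-1}+J(P_i).\tag{4.1}$$
For small $c$, the linear equation for $P_i$ is solved by a Neumann series. By induction, $P_i-\nabla h^{(i)}[u']$ is $O(c)$ in $C^{1,\beta}$, and its Lipschitz constant in $u'$ is also $O(c)$. The same is then true of $U_I-u'$. The contraction principle gives $u'=u+O(c)$ for which $U_I=u$.

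The fields $U_i$, extended by zero at the origin, are uniformly Lipschitz. Hence $W_i:=\mathrm{Id}-cU_i$ is a $C^1$ diffeomorphism of $\Omega$ for small $c$. It commutes with multiplication by $\Lambda$, and it tends to $\mathrm{Id}$ in $C^1$.

By (4.1) and Lemma 4.1, there is a function $\theta_i$ of degree zero such that
$$(DW_{i-1})^\top P_i=P_i-c(DU_{i-1})^\top P_i=\nabla\big(h^{(i)}[u']-c\theta_i\big).$$
Define $\tilde h^{(i)}:=(h^{(i)}[u']-c\theta_i)\circ W_{i-1}^{-1}$. The chain rule gives
$$\nabla\tilde h^{(i)}=P_i\circ W_{i-1}^{-1}.$$
This field is $C^1$, has degree $-1$, and converges as stated. So $\tilde h^{(i)}$ is a potential by Proposition 2.3. Finally,
$$T_i\circ W_{i-1}=W_{i-1}-cJ(P_i)=W_i,$$
and $W_I=\mathrm{Id}-cu$. ∎

**Theorem 4.1.** *Theorems 3.1 and 3.2 remain true with (2.4) in place of (2.3), with the numbers of users constructed there.*

*Proof.* Apply Lemma 4.2 with $c:=1-\alpha$ to the field to which Lemma 3.3 was applied in each proof. By Proposition 2.3, the functions $e^{\tilde h^{(i)}/c}$ are convex for small $c$. This settles the case of Theorem 3.1.

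In the case of Theorem 3.2, the gradients converge uniformly on $K'$. Hence $\langle\nabla\tilde h^{(i)}(x),x-z\rangle\ge c$ on $K'\times X$ for small $c$, and Proposition 2.1 applies. For small $c$, all intermediate points $W_i(x)$ with $x\in K$ lie in $\operatorname{int}K'$. Thus (2.2) is valid at each step. ∎

## 5 Application to the Subgradient Methods

Let $Q^{(i)}_\alpha:=\alpha^{(i)}\mathrm{Id}+(1-\alpha^{(i)})S_{g^{(i)}}$ with $\alpha^{(i)}\in(0,1)$. For linear objectives $f^{(i)}$ and a constant step size $\lambda$, user $i$ in [13] applies
$$x\mapsto Q^{(i)}_\alpha(x)-\lambda\nabla f^{(i)}.$$
The parallel method [13, Algorithm 3.1] averages these mappings. The incremental method [13, Algorithm 4.1] composes them.

If the $S_{g^{(i)}}$ are nonexpansive, both iterations are averaged mappings, so every bounded orbit converges. In the experiments of [13], the parallel method was also notably stable. The next theorem shows that neither behavior extends to general subgradient projections.

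Write $x=(x',t)\in\mathbb R^{N-1}\times\mathbb R$, and let $B$ be the closed unit ball of $\mathbb R^{N-1}$.

**Problem 5.1.** *Minimize $-t$ over the second-order cone $Y:=\{(x',t):|x'|\le-2rt\}$, where $r>0$.*

Its unique solution is zero. Set $f^{(i)}:=0$ for $i<I$. Set $f^{(I)}:=-It$ for the parallel method and $f^{(I)}:=-t$ for the incremental method.

**Theorem 5.1.** *Let $I=9N-1$, and fix the $\alpha^{(i)}\in(0,1)$ and either method. There are $r,c,\eta>0$ with the following property. For every $C^2$ mapping $\Theta\colon2B\to\mathbb R^{N-1}$ with $\|\Theta-\mathrm{Id}\|_{C^2}\le\eta$, there are convex functions $g^{(i)}$ with $\mathrm{lev}_{\le0}g^{(i)}=Y$ such that, for every $\lambda>0$ and $y\in B$, one iteration maps*
$$\frac\lambda c\,(ry,1)\quad\text{to}\quad\frac\lambda c\,(r\Theta(y),1).$$

For any smooth flow, the time-$\varepsilon$ map is admissible when $\varepsilon$ is small. When $N=3$, a small irrational rotation gives orbits dense in a circle. When $N=4$, one obtains a rescaled copy of the Lorenz attractor. In each case the same constraint functions work for all $\lambda$, and reducing the step size only shrinks the invariant set.

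*Proof.* Take $\Lambda=2$. Choose a smooth, positively homogeneous field $v$ on $\Omega$ with $\langle v(x),x\rangle>0$ and with $v(x)=(0,t)$ when $|x'|\le t$. Such a field is obtained by gluing $(0,t)$ to $x$ with a cutoff on the sphere. The proof of Theorem 3.1 gives (3.2) for $v$ with $m=2N$.

By Lemma 3.3 or Lemma 4.2, for all $u$ in a ball $\mathcal V$ about $v$ and all small $c$, the mapping $\mathrm{Id}-cu$ is the average or the composition of $I$ mappings $\mathrm{Id}-c'J(\nabla h^{(i)})$. Here $c'=Ic$ for the average and $c'=c$ for the composition.

After shrinking $\mathcal V$ and the range of $c$, Proposition 2.3 gives uniform constants $c_0,C>0$ such that $e^{h^{(i)}/c_0}$ is convex and $|\nabla h^{(i)}(x)|\le C/|x|$. Since $e^{h^{(i)}/c_0}$ vanishes at zero, convexity gives
$$\langle\nabla h^{(i)}(x),x\rangle\ge c_0.\tag{5.1}$$
Put $r:=c_0/(4C)\le1/4$ and $\Gamma:=\{(x',t):t>0,\ |x'|\le2rt\}$. By (5.1), $\partial_th^{(i)}\ge c_0/(2t)$ on $\Gamma$. It follows that
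$$\langle\nabla h^{(i)}(x),z\rangle\le0\qquad(x\in\Gamma,\ z\in Y).\tag{5.2}$$

Fix $c$ so small that $c_i:=c'/(1-\alpha^{(i)})\le c_0$ for all $i$. Each user moves a point $x$ by $O(c)|x|$. We may therefore also assume that a pass of the mappings $\mathrm{Id}-c'J(\nabla h^{(i)})$ starting in $\{|x'|\le rt,\ t>0\}$ stays in $\operatorname{int}\Gamma$.

Multiply $\Theta-\mathrm{Id}$ by a fixed cutoff that equals one on $B$ and is supported in $\operatorname{int}(2B)$. Call the product $F$, and define
$$u(x',t):=v(x',t)-\frac{rt}c\Big(F\Big(\frac{x'}{rt}\Big),0\Big)\quad(t>0),\qquad u:=v\quad(t\le0).$$
For small $\eta$, this field belongs to $\mathcal V$. Take the corresponding potentials, and put $G_i:=e^{h^{(i)}/c_i}$.

The function $G_i$ is convex and satisfies $G_i(2x)=2^{p_i}G_i(x)$ for some $p_i\ge1$. Hence $G_i\ge\varepsilon|\cdot|^{p_i}$ for some $\varepsilon>0$. Let $g^{(i)}$ be the supremum of $\varepsilon\,\mathrm{dist}(\cdot,Y)^{p_i}$ and the tangent planes of $G_i$ at points of $\Gamma$. Then $g^{(i)}\le G_i$, with equality on $\Gamma$. By (5.1) and (5.2), these tangent planes are nonpositive on $Y$. Thus $\mathrm{lev}_{\le0}g^{(i)}=Y$.

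On $\operatorname{int}\Gamma$, (2.2) gives $Q_\alpha^{(i)}=\mathrm{Id}-c'J(\nabla h^{(i)})$. For $y\in B$ and $t>0$, one iteration therefore sends $x=(rty,t)$ to
$$x-cu(x)+(0,\lambda)=\big(rt\,\Theta(y),\,(1-c)t+\lambda\big).$$
Setting $t=\lambda/c$ proves the theorem. ∎

## 6 Conclusion and Future Work

Smooth quasi-nonexpansive mappings with bounded fixed point sets are, after relaxation, exactly one round of a network of subgradient projections on compact sets away from the fixed points. This holds for both the parallel and the incremental network. In this sense, the quasi-nonexpansive framework of [13] matches its motivating example. For local averages representing analytic mappings, the threshold is $N+1$ users.

Three questions remain open. The first is whether $N+1$ users suffice locally without analyticity. The second is the least number of users in Theorem 3.1, which lies between $\lfloor N/2\rfloor$ and $9N-1$. The third is to characterize the mappings representable at a prescribed $\alpha$. The inequality in the proof of Proposition 3.1(1) is one necessary condition.
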